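# A converse of the modified functional delta method for risk functionals, and functionals beyond the reach of every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified functional delta method of Beutner and Zähle derives the limit law of a plug-in estimator from quasi-Hadamard differentiability in any norm in which the empirical process converges. We ask which central limit theorems can be obtained in this way. We study infima of expected monotone losses, a class containing all distortion risk measures with concave distortion. We assume that the underlying distribution is continuous, that the infimum is attained there, and that a one-sided second moment is finite (for risk measures, that of the gains). Then centered asymptotic normality for i.i.d. data is equivalent to quasi-Hadamard differentiability in such norms along subsequences of step sizes. It also implies the same linear expansion for every unbiased estimator of the distribution that satisfies a Bernstein inequality. A single norm exists if the remainder is $o_P((n\log\log n)^{-1/2})$, and the order of this factor is sharp. Monotonicity is essential. We construct a bounded concave functional whose plug-in estimator equals a sample mean with probability $1-O(4^{-n})$, but which is discontinuous in every measurable norm in which the empirical distribution function converges at a polynomial rate.

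*AMS subject classifications:* 60F05, 60F17, 62G20, 62G30

*Keywords:* Functional delta method; Quasi-Hadamard derivative; Distortion risk measure; Majorizing measures; Ruzsa–Szemerédi graphs

## 1. Introduction

This article is about plug-in estimators of functionals
$$\rho(G):=\inf_{\ell\in\mathcal L}\int \ell\,dG, \tag{1}$$
where $G$ is a distribution function (df) and $\mathcal L$ is an arbitrary family of nonincreasing functions $\ell:\mathbb R\to(-\infty,\infty]$. The integral is $+\infty$ if $\ell^+$ is not integrable, and the domain of $\rho$ is the set where it is finite. The main example is the distortion risk measure
$$\rho_g(G):=\int_{\mathbb R}\big(g(G(t))-\mathbb 1_{[0,\infty)}(t)\big)\,dt \tag{2}$$
with a concave distortion function $g$; see Section 3.1.

Let $F_n$ be the empirical df of $n$ i.i.d. observations with df $F$. The functional delta method (FDM) [8,20] obtains the limit law of $\rho(F_n)$ from that of $\sqrt n(F_n-F)$. Beutner and Zähle [4] observed that only the tangent space needs a norm. Using weighted sup-norms, they treated $\rho_g$ for smoothed, censored and dependent data. Their method was extended to more general risk measures in [11] and to the bootstrap in [5]. Other norms have been designed for other functionals, notably by Dudley [6]; see [16] for optimal values of stochastic programs.

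These results give sufficient conditions, and direct arguments often need less. For L-statistics, compare the i.i.d. theory in [13] with the results for mixing data in [4,14]. Is such a gap due to the choice of the norm, or to the method itself?

The known converses do not answer this question. Van der Vaart [19] derives pathwise differentiability from the existence of regular estimators, but this does not control a functional at the empirical df. Fang and Santos [7] characterize bootstrap consistency by Hadamard differentiability, but they start from a given norm in which the functional is already directionally differentiable. We are not aware of an earlier result that constructs a norm from a central limit theorem, or that excludes all norms at once.

We do both. Section 2 shows that, under an attainment condition and a one-sided moment condition, every centered root-$n$ central limit theorem for (1) at a continuous $F$ comes from the modified FDM applied along subsequences. A remainder that is smaller by a factor $\sqrt{\log\log n}$ yields a single norm. As a consequence, the i.i.d. theorem carries over to censored data and to Markov chains with a spectral gap, with no further condition on $\rho$ or $F$ (Section 3). Section 4 shows that the iterated logarithm, the moment condition and the monotonicity of the losses are all needed. Two comparisons with Gaussian processes are proved in the Appendix.

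In financial terms, $\ell(x)$ in (1) is the cost of the outcome $x$ under one of the available decisions. Besides (2), the class contains the optimized certainty equivalents [3], such as the Average Value-at-Risk and the entropic risk measure. For a normalized monetary risk measure we have $\inf_\ell\ell(x)=-x$. Our moment condition then concerns only the gains, and it is void for insurance claims.

## 2. A converse of the modified functional delta method

Throughout, $F$ is continuous. Probabilities are outer probabilities where necessary, and convergence in distribution is understood as in [20]. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** Let $\mathbf V_0$ be a vector space of functions on $\mathbb R$ that contains $\mathbb 1_{[x,\infty)}-F$ for $F$-almost every $x$. A norm on $\mathbf V_0$ is *measurable* if $\|\sum_{i\le n}a_i(\mathbb 1_{[x_i,\infty)}-F)\|$ is always a measurable function of $(x_1,\dots,x_n)$. It is *admissible* if, in addition, $\sqrt n(F_n-F)$ converges in distribution to a limit with values in a separable linear subspace $\mathbb C_0$.

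Following [4], $\rho$ is *quasi-Hadamard differentiable* at $F$ if there is a continuous map $D:\mathbb C_0\to\mathbb R$ such that
$$\frac{\rho(F+h_nv_n)-\rho(F)}{h_n}\to D(v)$$
whenever $0\ne h_n\to0$, $v_n\to v\in\mathbb C_0$ in $\mathbf V_0$, and $F+h_nv_n$ lies in the domain of $\rho$. It is differentiable *along* a given null sequence $(h_n)$ if this holds for that sequence and its subsequences. We call $\rho$ *accessible* at $F$ if it is quasi-Hadamard differentiable in some admissible norm.

In this section we assume the following.

**(A1)** $\rho(F)$ is finite, and the infimum in (1) is attained at $G=F$ by some $\ell^*\in\mathcal L$.

**(A2)** The negative part of $\inf_{\ell\in\mathcal L}\ell$ lies in $L^2(F)$.

We write $R_n:=\int\ell^*dF_n-\rho(F_n)\ge0$ for the remainder. A sequence of random dfs $\hat F_n$ is a *Bernstein estimator* if $\mathbb E\hat F_n=F$ and, for some $\kappa\ge1$,
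$$\mathbb E\exp\Big(n\int\varphi\,d(\hat F_n-F)\Big)\le\kappa\exp\Big(\kappa n\int\varphi^2dF\Big)\quad\text{whenever }|\varphi|\le1/\kappa. \tag{3}$$
The empirical df $F_n$ is one, with $\kappa=1$.

**Theorem 2.2** (*Converse of the modified FDM*). *Under* (A1) *and* (A2) *the following are equivalent.*

(i) *$\sqrt n(\rho(F_n)-\rho(F))$ converges in distribution to a centered, possibly degenerate, normal law.*

(ii) *$\ell^*\in L^2(F)$, and $\sqrt nR_n\to0$ in probability.*

(iii) *$\ell^*\in L^2(F)$, and every null sequence in $\mathbb R\setminus\{0\}$ has a subsequence along which $\rho$ is quasi-Hadamard differentiable at $F$ in some admissible norm. The derivative extends to a continuous linear form on $\mathbf V_0$ that maps $F_n-F$ to $\int\ell^*d(F_n-F)$ almost surely.*

(iv) *$\ell^*\in L^2(F)$, and every Bernstein estimator satisfies*
$$\rho(\hat F_n)-\rho(F)=\int\ell^*d(\hat F_n-F)+o_P(n^{-1/2}).$$

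**Theorem 2.3** (*A single norm*). *Assume* (A1), (A2) *and $\ell^*\in L^2(F)$. Suppose that $\sqrt nR_n=O_P(\varepsilon_{\lfloor\log_2n\rfloor})$, where $\varepsilon_k>0$ and*
$$\sum_k\exp(-c/\varepsilon_k^2)<\infty\quad\text{for every }c>0. \tag{4}$$
*Then $\rho$ is accessible at $F$, with derivative as in* (iii). *In particular, this holds if $R_n=o_P((n\log\log n)^{-1/2})$.*

The series (4) is the one in the Chibisov–O'Reilly theorem on weighted sup-norms [17]. It also converges if $\sum\varepsilon_k^2<\infty$. Since $R_n\ge0$, the hypothesis can be checked by computing the bias $\mathbb ER_n$.

To prove the theorems, we round the losses on a grid. The i.i.d. limit theorem forces the rounded losses to have small Gaussian width, and they then serve as the test functions of the norm.

**The uniform scale.** Let $q$ be the quantile function of $F$, let $P$ be Lebesgue measure on $(0,1)$, and write $Q\varphi=\int\varphi\,dQ$. Let $\mathcal H$ be the family of nondecreasing functions $\rho(F)-\ell\circ q$, $\ell\in\mathcal L$. Let $\psi$ be the left-continuous version of $\rho(F)-\ell^*\circ q$, so that $P\psi=0$.

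By (A2) there is a left-continuous nondecreasing $e\ge0$ in $L^2$ that dominates every $f\in\mathcal H$. For instance, let $e(s)$ be the left limit of $(\sup_ff)^+$ at $(1+s)/2$. If a probability measure $Q$ on $(0,1)$ integrates $|\psi|+e$, and $G$ is the df of its image under $q$, then
$$\rho(G)-\rho(F)=-Q\psi-R(Q),\qquad R(Q):=\sup_{f\in\mathcal H}Qf-Q\psi\ge0. \tag{5}$$
In particular $R_n=R(P_n)$ almost surely, where $P_n$ is the uniform empirical measure. This variable is Lebesgue measurable, because $\sup_fP_nf$ is monotone in each observation.

**The grid.** For $n\ge6$ put $J=\lfloor(n/2)^{2/3}\rfloor$, and let
$$t_j=\tfrac12(j/J)^{3/2},\qquad t_{2J-j}=1-t_j\qquad(0\le j\le J).$$
Let $I_j=(t_{j-1},t_j]\cap(0,1)$, $\mu_j=nP(I_j)$ and $\mu_0=0$. For $1\le j\le J$ we have $\sqrt j\le\mu_j\le5\sqrt j$, $nt_j\le3j^{3/2}$ and $|\mu_j-\mu_{j-1}|\le C/\sqrt j$. The other half of the grid is symmetric. Hence, uniformly in $n$,
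$$\mu_j\ge1,\qquad\sum_{j=1}^{2J}e^{-c\mu_j}\le C_c\ \ (c>0),\qquad\sum_{j=1}^{2J}\frac{(\mu_j-\mu_{j-1})^2}{\mu_j}\le C. \tag{6}$$
For a nonincreasing $H\ge0$ on $(0,1/2]$ set
$$N_n(H):=\sqrt n\int_0^{1/2}(1+ns)^{-2/3}H(s)\,ds.$$

**Lemma 2.4.** *If $\gamma$ is nondecreasing and $|\gamma|\le H(s)$ on $[s,1-s]$ for every $s$, then*
$$\sum_{1<j<2J}P(I_j)\big(\gamma(t_j)-\gamma(t_{j-1})\big)+\int_0^{t_1}H\le Cn^{-1/2}N_n(H).$$
*If $H\in L^2$, then $N_n(H)\to0$ and $\sum_kN_{2^k}(H)^2<\infty$.*

**Proof.** Summation by parts bounds the sum by $Cn^{-1}\sum_{j\le J}j^{-1/2}H(t_j)$. Moreover $n^{-1}j^{-1/2}\le CP(I_j)(1+nt_j)^{-2/3}$. The first claim follows because $H$ is nonincreasing and $nt_1\le3$.

Put $b(x)=\min(x,1/x)^{1/4}$. Since $\int_0^\infty(1+x)^{-4/3}b(x)^{-1}dx<\infty$, the Cauchy–Schwarz inequality gives $N_n(H)^2\le C\int b(ns)H(s)^2ds$. Finally, $b(ns)\to0$ and $\sum_kb(2^ks)\le C$. □

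When $\psi\in L^2$, we put
$$H_0(s):=\sup_{[s/2,\,1-s/2]}(|\psi|\vee e),\qquad\delta_n:=N_n(H_0),$$
and note that $H_0\in L^2$. Let $W$ be the isonormal Gaussian process on $L^2(P)$. For a class $\Gamma\subset L^2$ define
$$w(\Gamma):=\mathbb E\sup_{\gamma\in\Gamma}|W(\gamma-\psi)|.$$
All classes below are countable unions of finite-dimensional sets, so the suprema may be taken over countable subsets.

**Proposition 2.5.** *Suppose that $\psi\in L^2$ and $\sqrt mR_m=O_P(\varepsilon_{\lfloor\log_2m\rfloor})$ for a positive null sequence $(\varepsilon_k)$. Then, for $k$ larger than some $k_0$, there are numbers $0<\hat\varepsilon_k\to0$ and classes $\Gamma_k$ of left-continuous nondecreasing functions with the following properties. Write $\tau_k=2^{-k/2}\hat\varepsilon_k$ and $p_k(v)=\sup_{\gamma\in\Gamma_k}|v(\gamma-\psi)|$.*

(a) *$\tau_{k+1}\ge\tau_k/3$, and $(\hat\varepsilon_k)$ satisfies* (4) *if $(\varepsilon_k)$ does.*

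(b) *If $Q$ integrates $|\psi|+e$ and $p_k(Q-P)\le\tau_k/2$, then $R(Q)\le C\tau_k$.*

(c) *$\Gamma_k-e$ is a bounded subset of a finite-dimensional space of functions of bounded variation, and $w(\Gamma_k)\to0$. If $(\hat\varepsilon_k)_{k\in\mathcal K}$ satisfies* (4)*, then $w(\bigcup_{k\in\mathcal K,\,k\ge K}\Gamma_k)\to0$ as $K\to\infty$.*

**Proof.** With a constant $C_0\ge1$ to be chosen, set
$$\hat\varepsilon_k=C_0\max_{3\le j\le k}2^{j-k}(\varepsilon_{j-1}+\varepsilon_j+\delta_{2^j}).$$
Condition (4) holds for square summable sequences and is preserved by sums and constant multiples. It is also preserved by the maximum above, since $\sum_{i\ge0}e^{-c4^i/x^2}\le Ce^{-c/x^2}$ for bounded $x$. So (a) follows from Lemma 2.4.

Fix $n=2^k$ and write $\tau=\tau_k$. For $f\in\mathcal H$ with $f(t_1)>-\infty$, let $a_f$ be the step function with value $a_{f,j}=f(t_j)-\psi(t_j)$ on $I_j$ for $j<2J$, and value $0$ on $I_{2J}$. Let $\psi_k$ equal $\psi(t_j)$ on $I_j$ for $j<2J$, and equal $e$ on $I_{2J}$. Then
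$$f\le\psi_k+a_f,\qquad 0\le P(\psi_k-\psi)\le Cn^{-1/2}\delta_n\le C\tau. \tag{7}$$

*Step 1: shifting the sample by one cell.* Under $\mathbb P$, let $U_1,\dots,U_N$ be the points of a Poisson process with intensity $nP$, and let $\xi_j$ be the number of points in $I_j$. Since $N\in[n/2,2n)$ with probability tending to one,
$$NR(P_N)=O_P\big(\sqrt n(\varepsilon_{k-1}+\varepsilon_k)\big), \tag{8}$$
where the left side is zero if $N=0$.

Under $\mathbb P'$, let the $\xi_j$ instead be independent Poisson variables with means $\mu_{j-1}$, the points still being uniform within cells. By (6),
$$\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2=\exp\sum_j\frac{(\mu_j-\mu_{j-1})^2}{\mu_j}\le C.$$
Hence (8) also holds under $\mathbb P'$.

Under $\mathbb P'$ the cell $I_1$ is empty, and $f\ge f(t_j)$ on $I_{j+1}$. Therefore, simultaneously for all $f$,
$$\sum_{j<2J}\xi_{j+1}a_{f,j}\le NR(P_N)+Y,\qquad Y:=\sum_{1\le j<2J}\ \sum_{U_i\in I_{j+1}}\big(\psi(U_i)-\psi(t_j)\big).$$
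Here $Y\ge0$, and $\mathbb E'Y\le C\sqrt n\delta_n$ by Lemma 2.4. If $C_0$ and $k_0$ are large, the right side is thus at most $n\tau$ with $\mathbb P'$-probability at least $0.99$.

The variable $\xi_{j+1}$ now has mean $\mu_j$, so Lemma A.1 applies to the vectors $a_f/(n\tau)$. With $\lambda_f=\tau/(\tau+|Pa_f|)$, it gives
$$Pa_f\le\tau,\qquad\mathbb E\sup_f|W(\lambda_fa_f)|\le C\sqrt n\,\tau=C\hat\varepsilon_k. \tag{9}$$

*Step 2: the test functions.* Let $\Gamma_k$ consist of $\psi_k$, the function $\psi_k-2\tau\mathbb 1_{I_1}/P(I_1)$, and all functions $\psi_k+\lambda_fa_f$. They are nondecreasing because $0<\lambda_f\le1$.

Suppose that $p_k(Q-P)\le\tau/2$. Then $|(Q-P)(\gamma-\psi_k)|\le\tau$ for all $\gamma\in\Gamma_k$. In particular $Q(I_1)>0$, so $Qf=-\infty$ whenever $f(t_1)=-\infty$. For every other $f$, (9) gives
$$Qa_f\le Pa_f+\tau+|Pa_f|\le3\tau.$$
Together with (7), this yields $Q(f-\psi)\le C\tau$ and proves (b).

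*Step 3: Gaussian widths.* Write
$$\psi_k-\psi=d_k-\psi\mathbb 1_{I_1}+(e-\psi)\mathbb 1_{I_{2J}}.$$
Since $P(I_j)^{1/2}\le\sqrt nP(I_j)$, Lemma 2.4 gives $\|d_k\|_2\le C\delta_n$. By (9), the Gaussian seminorm
$$Y_k=|W(d_k)|+\sup_{\gamma\in\Gamma_k}|W(\gamma-\psi_k)|$$
has mean at most $C\hat\varepsilon_k$. Gaussian concentration [12] gives $\mathbb P(Y_k>x)\le2\exp(-cx^2/\hat\varepsilon_k^2)$. If $(\hat\varepsilon_k)_{k\in\mathcal K}$ satisfies (4), a union bound therefore shows that $\mathbb E\sup_{k\in\mathcal K,k\ge K}Y_k\to0$.

For the two remaining terms, Doob's inequality gives
$$\mathbb E\sup_{t\le s}|W(\psi\mathbb 1_{(0,t]})|\le2\|\psi\mathbb 1_{(0,s]}\|_2\to0\quad(s\to0),$$
and likewise for $e-\psi$ at the right end. This proves (c). □

By (a), for every small $x>0$ the first $k$ with $\tau_k\le x$, which we denote by $k(x)$, satisfies
$$x/3\le\tau_{k(x)}\le x,\qquad k(x)\to\infty\ \text{ as }x\to0. \tag{10}$$

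**Proof of Theorem 2.3.** We give the construction for any infinite index set $\mathcal K$ on which $(\hat\varepsilon_k)$ satisfies (4). Here we may take all $k>k_0$.

*The norm.* Consider càdlàg functions $v$ on $[0,1]$ with $v(0)=v(1-)=v(1)=0$, and identify $v$ with $v\circ F$. For left-continuous $\varphi$ of bounded variation put $v(\varphi)=-\int v\,d\varphi$. For $\varphi=\psi$ and $\varphi=e$, define $v(\varphi)$ as the limit along a fixed sequence of truncations $(\varphi\wedge M_i)\vee(-M_i)$, $M_i\uparrow\infty$, whose $L^2$-distances to $\varphi$ are summable. By Proposition 2.5(c) and linearity, this defines $p_k(v)$.

Let $\mathbf V_0$ be the space of all $v$ for which both limits exist and
$$\|v\|:=\|v\|_\infty+|v(\psi)|+|v(e)|+\sup_{k\in\mathcal K}p_k(v)<\infty.$$
Let $\mathbb C_0$ consist of the continuous $v\in\mathbf V_0$ with $p_k(v)\to0$ along $\mathcal K$. It is separable, since it embeds isometrically into the product of $C[0,1]\times\mathbb R^2$ with a $c_0$-sum of finite-dimensional spaces.

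An $L^2$-bounded family of monotone functions is pointwise bounded on $(0,1)$. Hence $F_n-F\in\mathbf V_0$ almost surely. The norm is measurable, as it involves only countable suprema.

*Admissibility.* For a Brownian bridge $B$ we have $B(\varphi)=W(\varphi)-W(1)P\varphi$. So $B\in\mathbb C_0$ almost surely, by Proposition 2.5(c). Let $V_n=\sqrt n(P_n-P)$. For fixed $K$, Donsker's theorem and the multivariate central limit theorem give the joint convergence of the uniform empirical process, of $V_n(\psi)$ and $V_n(e)$, and of the restrictions of $V_n$ to $\Gamma_k-\psi$ for $k<K$. Lemma A.2 and Proposition 2.5(c) give
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_{k\in\mathcal K,\,k\ge K}p_k(V_n)>x\Big)=0\qquad(x>0).$$
Thus $V_n$ converges in distribution to $B$ in $\mathbf V_0$.

*Differentiability.* Let $v_n\to v\in\mathbb C_0$ and $h_n\to0$, and suppose that $F+h_nv_n$ lies in the domain of $\rho$. It is the image under $q$ of a probability measure $Q_n$ on $(0,1)$. Since $v_n(e)$ and $v_n(\psi)$ are finite, $Q_n$ integrates $|\psi|+e$.

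Fix $i\in\mathbb N$ and put $k_n=k(|h_n|/i)$, which belongs to $\mathcal K$ for large $n$. Then
$$p_{k_n}(v_n)\le\|v_n-v\|+p_{k_n}(v)\to0.$$
By (10), we eventually have $p_{k_n}(Q_n-P)\le\tau_{k_n}/2$, and hence $R(Q_n)\le C|h_n|/i$. As $i$ is arbitrary, (5) gives quasi-Hadamard differentiability with derivative $v\mapsto-v(\psi)$.

Finally, if $R_n=o_P((n\log\log n)^{-1/2})$, we can take $\varepsilon_k=o((\log k)^{-1/2})$, which satisfies (4). □

**Proof of Theorem 2.2.** Clearly (iv)⇒(ii)⇒(i). The proof of the delta method [20, Theorem 3.9.4] uses differentiability only along $h_n=n^{-1/2}$. So under (iii) every subsequence of $\sqrt nR_n$ has a further subsequence tending to zero in probability, which gives (ii).

(i)⇒(ii). By (5), $\sqrt nP_n\psi$ is bounded above in probability. Since $\psi^+\in L^2$, the variable $\sqrt n(P_n-P)\psi^-$ is bounded below in probability.

Suppose that $\psi^-\notin L^2$. Put $\chi(x)=e^{-x}-1+x$ and $\Lambda(\lambda)=\log P\exp(-\lambda(\psi^--P\psi^-))$. As $\lambda\downarrow0$,
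$$\Lambda(\lambda)=P\chi(\lambda\psi^-)+O(\lambda^2).$$
Fatou's lemma gives $\Lambda(\lambda)/\lambda^2\to\infty$. Since $\chi(2x)\le4\chi(x)$ for $x\ge0$, we also get $\Lambda(2\lambda)\le5\Lambda(\lambda)$ for small $\lambda$.

Choose $\lambda_n>0$ with $n\Lambda(\lambda_n)=1$, so that $\lambda_n\sqrt n\to0$. The Paley–Zygmund inequality, applied to $\exp(-\lambda_nn(P_n-P)\psi^-)$, shows that
$$\sqrt n(P_n-P)\psi^-\le-c/(\lambda_n\sqrt n)$$
with probability at least $c$. This is a contradiction, so $\psi\in L^2$. Note that only tightness in (i) has been used so far.

Now $A_n=\sqrt nP_n\psi$ and $A_n+\sqrt nR_n\ge A_n$ both have centered normal limits. These limits are stochastically ordered, hence equal. Therefore $\mathbb E[\arctan(A_n+\sqrt nR_n)-\arctan A_n]\to0$, and tightness of $A_n$ gives $\sqrt nR_n\to0$ in probability.

Under (ii), Proposition 2.5 applies with some null sequence $(\varepsilon_k)$. We use it for the two remaining implications.

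(ii)⇒(iii). We have $\sup_{i\ge1}\hat\varepsilon_{k(|h|/i)}\to0$ as $h\to0$. So we may pass to a subsequence for which $\sum_n\sum_{i\le n}\hat\varepsilon_{k(|h_n|/i)}<\infty$. The preceding proof then applies along this subsequence, with $\mathcal K=\{k(|h_n|/i):i\le n\}$.

(ii)⇒(iv). Let $Q_n$ be the image of $d\hat F_n$ under $F$. Since $\mathbb E\hat F_n=F$, almost surely $\hat F_n$ is the image of $Q_n$ under $q$, $Q_n$ integrates $|\psi|+e$, and $-Q_n\psi=\int\ell^*d(\hat F_n-F)$.

Fix $x>0$ and put $k_n=k(x/\sqrt n)$. Since $w(\Gamma_{k_n})\to0$, Lemma A.2 gives $p_{k_n}(Q_n-P)=o_P(n^{-1/2})$. By (10) and Proposition 2.5(b), $\sqrt nR(Q_n)\le Cx$ with probability tending to one. Now let $x\to0$. □

## 3. Examples

### 3.1. Distortion risk measures

Let $g:[0,1]\to[0,1]$ be concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. Let $g'$ be its right derivative, or its left derivative at $1$. If $g$ jumps at $0$, put $g'(0)=\infty$. We use the convention $0\cdot\infty=0$.

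For a df $G$ with integrable right tail and finite $\rho_g(G)$, define
$$\ell_G(x)=\rho_g(G)+\int g'(G(t))\big(\mathbb 1_{[x,\infty)}(t)-G(t)\big)\,dt.$$
This function is nonincreasing, and it exceeds $-\infty$ because $ug'(u)\le g(u)$. By Fubini's theorem and concavity, $\int\ell_G\,dG_1\ge\rho_g(G_1)$ for every $G_1$ with integrable right tail, with equality for $G_1=G$. So $\rho_g$ has the form (1) on such dfs, and only such dfs lie in $F+\mathbf V_0$ for the spaces constructed above.

Thus Theorems 2.2 and 2.3 apply to **every** concave $g$, provided that
$$F\text{ is continuous},\qquad\rho_g(F)\text{ is finite},\qquad\int_0^\infty x^2\,dF(x)<\infty. \tag{11}$$
Here $\ell^*=\ell_F$, and its variance is
$$\sigma^2=\iint g'(F(s))\,F(s\wedge t)\big(1-F(s\vee t)\big)\,g'(F(t))\,ds\,dt.$$

For smooth distortions there is no gap at all between the central limit theorem and the method. The next result covers the proportional hazard and Wang transforms. Their derivatives are unbounded, so [4, Theorem 2.2] does not apply to them.

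**Corollary 3.1.** *Assume* (11). *Let $g$ be concave and twice continuously differentiable on $(0,1)$. Suppose that $g(u)=O(ug'(u))$ and $ug''(u)=O(g'(u))$ as $u\to0$, and that $(1-u)g''(u)=O(1)$ as $u\to1$. Then the following are equivalent: $\sigma^2<\infty$; condition* (i) *of Theorem 2.2; accessibility of $\rho_g$ at $F$.*

**Proof.** Each of the last two conditions implies tightness of $\sqrt n(\rho_g(F_n)-\rho_g(F))$. As noted in the proof of Theorem 2.2, this implies $\sigma^2<\infty$.

Conversely, let $\sigma^2<\infty$. We have $R_n=\int r(F(t),F_n(t))\,dt$, where $r(u,v)=g(u)+g'(u)(v-u)-g(v)$. For a small fixed $u_0>0$,
$$r(u,v)\le C\big(g'(u)+\mathbb 1_{\{u>u_0\}}\big)\min\Big\{|v-u|,\frac{(v-u)^2}{u(1-u)}\Big\}.$$
For $|v-u|\le u(1-u)/2$ this is Taylor's formula, since $g'(u/2)\le2g(u)/u\le Cg'(u)$ when $u\le u_0$. Otherwise it follows from $r(u,v)\le|v-u|\,g(u)/u$.

At $u=F(t)$ and $v=F_n(t)$, the minimum has expectation at most $2\min(u,1-u,1/n)$. The function $h=\psi+(q\vee q(u_0))$ is nondecreasing and lies in $L^2$, and we obtain
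$$\mathbb ER_n\le C\int\min(u,1-u,1/n)\,dh(u)=C\int_0^{1/n}H(s)\,ds,$$
where $H(s)=h(1-s)-h(s)$. By Lemma 2.4, Theorem 2.3 applies with the square summable sequence $\varepsilon_k=N_{2^k}(H)+2^{-k}$. □

### 3.2. Censored data

In the model of [4, Section 3.2] one observes i.i.d. copies of $\tilde X$. The quantity of interest is $X=\tilde X/Z$, where $Z$ is independent of $\tilde X$ and has a known law on $(0,1]$. The estimator used there is $\hat F_n=\mathbb E[F_n\mid\tilde X_1,\dots,\tilde X_n]$, which is a Bernstein estimator by Jensen's inequality.

Hence, under (A1), (A2) and (i), $\sqrt n(\rho(\hat F_n)-\rho(F))$ is asymptotically normal with variance $\operatorname{Var}\mathbb E[\ell^*(X)\mid\tilde X]$. No condition on the law of $Z$ is needed.

### 3.3. Dependent data

Let $X_i=\phi(Y_i)$ have df $F$, where $(Y_i)$ is a stationary Markov chain. Suppose that the maximal correlation of $Y_0$ and $Y_r$ is less than one for some $r$. For $r=1$, the Bernstein inequality of [10] shows that the empirical df $\hat F_n$ of $X_1,\dots,X_n$ satisfies (3). The general case follows from Hölder's inequality, applied to the residue classes modulo $r$.

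Such a chain is geometrically $\varrho$-mixing, so square integrable functions of it satisfy the central limit theorem [9]. Theorem 2.2 now gives the following.

**Corollary 3.2.** *Assume* (A1) *and* (A2). *If* (i) *holds for i.i.d. data, then for every sequence as above $\sqrt n(\rho(\hat F_n)-\rho(F))$ converges to a centered normal law with variance*
$$\operatorname{Var}\ell^*(X_0)+2\sum_{i\ge1}\operatorname{Cov}\big(\ell^*(X_0),\ell^*(X_i)\big).$$

We do not claim this for the $\alpha$-mixing sequences of [4, Theorem 3.9], which need not satisfy (3).

## 4. Functionals beyond the reach of every norm

We say that a measurable norm has *rate* $a\in(0,1/2]$ if $\|F_n-F\|=O_P(n^{-a})$. Admissible norms have rate $1/2$.

**Theorem 4.1.**

(a) (*The iterated logarithm.*) *Let $g(u)=(u+\mathbb 1_{\{u>0\}})/2$. Let $F$ have a bounded, strictly increasing quantile function $q(u)=\sqrt u\,\theta(u)$, where $\theta$ is slowly varying at $0$ and*
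$$\theta(u)\to0,\qquad\theta(u)^2\log\log(1/u)\to\infty\qquad(u\to0).$$
*Then* (A1) *and* (A2) *hold and $\sqrt nR_n=O_P(\theta(1/n))$, but $\rho_g$ is not accessible at $F$.*

(b) (*The moment condition.*) *Let $F$ be continuous with mean zero and $\int_0^\infty x^2dF=\infty$, and let $\rho(G)=\min\{0,1-\int x\,dG\}$. Then almost surely $\rho(F_n)=\rho(F)$ for all large $n$, but $\rho$ is discontinuous at $F$ in every norm of rate $1/2$.*

(c) (*Monotonicity.*) *Let $F$ be uniform on $(0,1)$. There is a functional of the form* (1)*, with uniformly bounded but non-monotone losses on $(0,1)$, such that $\rho(F)=-1/2$ and*
$$\mathbb P\Big(\rho(F_n)\ne-\int x\,dF_n\Big)=O(4^{-n}),$$
*but which is discontinuous at $F$ in every norm of rate $a$, for every $a\in(0,1/2]$.*

In (b) and (c), even differentiability along subsequences is impossible. In all three parts the failure already occurs among finitely supported distributions.

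We work on the uniform scale and identify measures with their dfs. For a probability measure $A$, let $A_N$ and $A_N'$ be the empirical measures of two independent samples of size $N$ from $A$.

**Lemma 4.2.** *For a norm of rate $a$ we have $\mathbb E\|P_n-P\|\le Cn^{-a}$. If $A\le LP$, then*
$$\mathbb E\|A_N-A_N'\|\le CLN^{-a}. \tag{12}$$

**Proof.** Let $S_n=n(P_n-P)$, and let $S_n'$ be an independent copy. By Lévy's inequality, the largest of the $n$ summands of $S_n-S_n'$ has norm $O_P(n^{1-a})$. So the norm of one summand has tail $O(t^{-1/(1-a)})$, and the expected largest norm is $O(n^{1-a})$. The Hoffmann-Jørgensen inequality [12, Proposition 6.8] gives $\mathbb E\|S_n-S_n'\|=O(n^{1-a})$. Conditioning on the event that $\|S_n'\|$ is at most its median proves the first claim.

Next, write $P$ as a mixture in which $A$ has weight $1/L$, and draw $m=\lceil2LN\rceil$ points from this mixture. With probability at least $1/2$, at least $N$ of them come from $A$. On this event, redraw the first $N$ such points independently from $A$. The old and the new sample are both i.i.d. with law $P$. Hence $\frac N2\mathbb E\|A_N-A_N'\|\le2\mathbb E\|S_m\|$, which gives (12). □

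**Proof of Theorem 4.1(a) and (b).** Fix a norm of rate $1/2$, and let $A$ have a bounded density. By (12) and Fubini's theorem, there are realizations $y_N$ of $A_N$ with $\mathbb E\|A_N-y_N\|\to0$. Comparing $y_N$ and $y_M$ with a sample of size $NM$ shows that $(y_N)$ is a Cauchy sequence. So $A_N-P$ converges in mean to a nonrandom element $\iota(A)$ of the completion of $\mathbf V_0$.

The map $\iota$ is affine, because a sample from a mixture splits into samples from its components. Also $\iota(P)=0$. We may therefore regard $\iota(A)$ as a linear function $\iota\varphi$ of the bounded centered function $\varphi=dA/dP-1$.

Fix a finite partition into intervals. Let $\bar P_n$ have the same cell masses as $P_n$ and be uniform within cells. Averaging conditionally independent copies of $P_n$ with given cell counts yields $\mathbb E\|\iota(\bar P_n)\|\le\mathbb E\|P_n-P\|$. By the central limit theorem and Fatou's lemma,
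$$\mathbb E\|\iota\Xi\|\le C, \tag{13}$$
where $\Xi$ is the standard Gaussian vector in the Euclidean space of centered step functions. The constant does not depend on the partition. By Jensen's inequality, (13) extends to all centered Gaussian vectors with smaller covariance.

(b) The first claim is the strong law of large numbers. By (13), $\|\iota\varphi\|\le C\|\varphi\|_2$ for centered step functions. Since $q^+\notin L^2$, there are step functions $\varphi\ge0$ with arbitrarily small $L^2$-norm and $P(\varphi q)\ge3$. Large samples from $(1+\varphi-P\varphi)P$ then yield dfs $G$ arbitrarily close to $F$ with $\rho(G)\le-1$.

(a) Here $-2\rho_g(G)$ is the sum of the mean and the essential infimum of $G$. Thus $2R_n$ is the sample minimum, which is $O_P(q(1/n))$. Conditions (A1) and (A2) hold by Section 3.1.

Let $u_j=2^{-j}$ and $\varphi_j=u_j^{-1/2}(\mathbb 1_{(0,u_j]}-u_j)$. Then $0\le P(\varphi_i\varphi_j)\le2^{-|i-j|/2}$, so the Gram matrix has norm at most $6$. For independent standard normal $z_j$, Lévy's inequality and (13) give
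$$\mathbb E\max_{K\le j\le2K}|z_j|\,\|\iota\varphi_j\|\le2\,\mathbb E\Big\|\sum_{j=K}^{2K}z_j\,\iota\varphi_j\Big\|\le C.$$
Hence $\|\iota\varphi_j\|\le C/\sqrt{\log j}$ for infinitely many $j$.

The uniform law on $(u_j,1)$ has density $1-\sqrt{u_j}\varphi_j/(1-u_j)$. For these $j$, a large sample from it therefore yields a df $G_j$ with
$$\|G_j-F\|\le C\sqrt{u_j/\log j},\qquad\rho_g(F)-\rho_g(G_j)\ge q(u_j)/2.$$
With $h_j=q(u_j)$ we get $(G_j-F)/h_j\to0$, while the difference quotients are at most $-1/2$. But a quasi-Hadamard derivative vanishes at $0$, as one sees by taking $v_n=0$. □

The construction for (c) uses the fact that nearly complete graphs can be decomposed into large induced matchings. This phenomenon goes back to Ruzsa and Szemerédi [15] and was established by Alon, Moitra and Sudakov [2]. We adapt the geometric idea of [2] to Gaussian space, with cliques in place of edges.

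**Proof of Theorem 4.1(c).** For $k\ge3$ put $\eta=\eta_k=(e^2k)^{-2k-2}$; in this proof $e$ is Euler's number. Let $d=d_k\ge64^k\eta^{-2}$ be a dimension to be fixed below. For each $k$, identify $((0,1),P)$ with standard Gaussian space $\mathbb R^d$ through a measure-preserving Borel isomorphism.

Call a Borel set *$k$-skew* if $|\langle x,y\rangle|>\eta d$ for all distinct points $x,y$ in it. Define
$$\rho(G)=-\int x\,dG-4\sup_{k\ge3}\ \sup_{S\ k\text{-skew}}\big(G(S)-\tfrac12\big)^+,$$
where $G(S)$ is the mass of $S$ and the integral is over $(0,1)$. This functional has the form (1), with the losses $-x$ and $-x-4\mathbb 1_S(x)+2$.

*Step 1: the plug-in estimator.* By Chebyshev's inequality, two independent points satisfy $|\langle x,y\rangle|>\eta d$ with probability at most $64^{-k}$. So a $k$-skew set has $P(S)^2\le64^{-k}$, and $\rho(F)=-1/2$.

If $P_n(S)>1/2$, then $S$ contains $\lceil n/2\rceil$ sample points, among which we can form $\lfloor n/4\rfloor$ disjoint pairs. For $n\ge4$, the probability that this happens for some skew set is at most
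$$2^n\sum_{k\ge3}64^{-k\lfloor n/4\rfloor}=O(4^{-n}).$$

*Step 2: a random measure close to $P$.* Let $Y_1,\dots,Y_k$ be independent standard Gaussian vectors with average $\bar Y$, and put $m_i=Y_i-\bar Y$. If $Z$ is standard Gaussian and independent of the $m_i$, then $(m_i+Z/\sqrt k)_{i\le k}$ is again an i.i.d. sample from $P$.

Let $L=(e^2k)^{d/2}$ and $N=\lceil L^k\rceil$. Take further independent standard Gaussian vectors $Z_l$ and $Z_{il}$, for $i\le k$ and $l\le N$. Let $Q^0$ be the empirical measure of the $kN$ points $m_i+Z_l/\sqrt k$, and let $Q$ be that of the points $m_i+Z_{il}/\sqrt k$.

The measure $Q^0$ is an average of $N$ copies of $P_k$. For any norm of rate $a$, Lemma 4.2 thus gives
$$\mathbb E\|Q^0-P\|\le Ck^{-a}. \tag{14}$$
Let $\Omega_0$ be the event that $|\langle m_i,m_j\rangle-(\mathbb 1_{\{i=j\}}-1/k)d|\le\eta d$ for all $i,j$. On $\Omega_0$ we have $|m_i|^2\le d$. So the density of $N(m_i,I/k)$ with respect to $P$ is at most
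$$k^{d/2}\exp\Big(\frac{k|m_i|^2}{2(k-1)}\Big)\le L.$$
Applying (12) for each $i$, conditionally on the $m_i$, we obtain
$$\mathbb E\big[\|Q-Q^0\|;\Omega_0\big]\le CL^{1-ka}. \tag{15}$$

*Step 3: most of $Q$ lies on a skew set.* Call the point $m_i+Z_{il}/\sqrt k$ *typical* if $|Z_{il}|^2\le(1+\eta)d$ and $|\langle m_j,Z_{il}\rangle|\le\eta d$ for all $j$. As $d\to\infty$ with $k$ fixed, the probability tends to one that $\Omega_0$ occurs and at least three quarters of the points are typical.

On $\Omega_0$, consider two typical points $x=m_i+Z/\sqrt k$ and $y=m_j+Z'/\sqrt k$. Then
$$\Big|\langle x,y\rangle-\big(\mathbb 1_{\{i=j\}}-\tfrac1k\big)d-\tfrac1k\langle Z,Z'\rangle\Big|\le3\eta d.$$
If $i=j$, this gives $\langle x,y\rangle>\eta d$, because $k\ge3$. If $i\ne j$ and $|\langle x,y\rangle|\le\eta d$, it gives $\langle Z,Z'\rangle\ge(1-4k\eta)d$, and hence $|Z-Z'|^2\le10k\eta d$.

By the Chernoff bound $\mathbb P(\chi_d^2\le sd)\le(es)^{d/2}$, the probability that some two of the $Z_{il}$ are this close is at most
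$$(kN)^2(5ek\eta)^{d/2}\le4k^2\Big(\frac5{e^3k}\Big)^{d/2}\to0\qquad(d\to\infty).$$
We can therefore fix $d_k$ so that, with probability at least $3/4$, the event $\Omega_0$ occurs and $Q$ gives mass at least $3/4$ to a $k$-skew set. This choice does not depend on the norm.

*Step 4: conclusion.* Given a norm of rate $a$, Markov's inequality, (14) and (15) yield a realization $G_k$ of $Q$ in the event of Step 3 such that
$$\|G_k-F\|\le C\big(k^{-a}+L^{1-ka}\big)\to0\qquad(k\to\infty).$$
But $\rho(G_k)\le-1$, whereas $\rho(F)=-1/2$. □

## Appendix. Two comparisons with Gaussian processes

We use the grid of Section 2. The constants do not depend on $n$.

**Lemma A.1.** *For $1\le j<2J$, let $\zeta_j$ be independent Poisson variables with means $\mu_j$, and let $z_j$ be independent standard normal variables. Let $\mathcal S$ be a set of vectors such that*
$$\mathbb P\Big(\sup_{a\in\mathcal S}\sum_j\zeta_ja_j\le1\Big)\ge0.99.$$
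*Then $\sum_j\mu_ja_j\le1$ for all $a\in\mathcal S$, and*
$$\mathbb E\sup_{a\in\mathcal S}\frac{|\sum_j\sqrt{\mu_j}z_ja_j|}{1+|\sum_j\mu_ja_j|}\le C.$$

**Proof.** The centered variable $S=\sum(\zeta_j-\mu_j)a_j$ has variance $s^2=\sum\mu_ja_j^2$. Since $\mu_j\ge1$, it satisfies $\mathbb ES^4\le4s^4$. Hence $\mathbb ES^+\ge s/4$, and the Paley–Zygmund inequality gives $\mathbb P(S\ge s/8)\ge1/64$. It follows that
$$\sum_j\mu_ja_j+s/8\le1.$$
This proves the first claim. It also shows that $b=a/(1+|\sum\mu_ja_j|)$ satisfies $\sum\mu_jb_j^2\le64$.

Let $Z(\zeta)$ be the maximum of $\sum(\zeta_j-\mu_j)b_j$ over $b=0$ and finitely many such $b$, and let $b^*(\zeta)$ be a maximizer. By assumption, $\mathbb P(Z\le1)\ge0.99$. With $\mathbf e_j$ the unit vectors, the increment $Z(\zeta+\mathbf e_j)-Z(\zeta)$ lies between $b_j^*(\zeta)$ and $b_j^*(\zeta+\mathbf e_j)$. The Poincaré inequality for Poisson variables and the identity $\mu_j\mathbb Eh(\zeta+\mathbf e_j)=\mathbb E\zeta_jh(\zeta)$ give
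$$\operatorname{Var}Z\le\sum_j\mu_j\mathbb E\big(Z(\zeta+\mathbf e_j)-Z(\zeta)\big)^2\le\mathbb E\sum_j(\mu_j+\zeta_j)b_j^*(\zeta)^2\le64\Big(1+\mathbb E\max_j\frac{\zeta_j}{\mu_j}\Big).$$
The last expectation is bounded, by (6) and the bound $\mathbb P(\zeta_j>M\mu_j)\le e^{-(M-2)\mu_j}$. Thus $\mathbb EZ\le C$.

It remains to pass to Gaussian variables. Put $\bar\zeta_j=(\zeta_j-\mu_j)/\sqrt{\mu_j}$ and $\tilde z_j=z_j\mathbb 1_{\{z_j^2\le\mu_j\}}$. Stirling's formula gives $\mathbb P(\pm\bar\zeta_j\ge x)\ge ce^{-Cx^2}$ for $0\le x\le\sqrt{\mu_j}/2$. Therefore
$$\mathbb E(\pm\bar\zeta_j-t)^+\ge ce^{-Ct^2}\qquad(0\le t\le\sqrt{\mu_j}/4).$$
On the other hand, $\mathbb E(\pm c_1\tilde z_j-t)^+$ is at most $c_1e^{-t^2/(2c_1^2)}$ for $t\ge0$, and it vanishes for $t\ge c_1\sqrt{\mu_j}$. Both variables are centered. So for a small universal $c_1$, the variable $c_1\tilde z_j$ is dominated by $\bar\zeta_j$ in the convex order.

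Replacing one coordinate at a time gives $\mathbb E\max_b\sum\sqrt{\mu_j}\tilde z_jb_j\le C$. Replacing $\tilde z$ by $z$ costs at most $8\,\mathbb E|z-\tilde z|$, and $\mathbb E|z-\tilde z|^2\le C\sum_je^{-\mu_j/4}\le C$. The symmetry of $z$ and monotone convergence finish the proof. □

The second lemma rests on the following consequence of Talagrand's majorizing measure theorem [18]. Let $(Z_\varphi)$ be indexed by a countable subset of $L^2$ containing $0$, with $Z_0=0$ and
$$\mathbb P(|Z_\varphi-Z_{\varphi'}|>x)\le2\exp\big(-x^2/(K\|\varphi-\varphi'\|_2)^2\big).$$
Then $\mathbb E\sup|Z_\varphi|\le CK\,\mathbb E\sup|W(\varphi)|$. For i.i.d. data and Vapnik–Chervonenkis classes, a related passage from the Gaussian to the empirical process is due to Alexander [1].

**Lemma A.2.** *Let $\psi\in L^2$. Let $Q_n$ be random probability measures on $(0,1)$ with mean $P$ that satisfy* (3)*, and put $V_n=\sqrt n(Q_n-P)$. For every $\eta>0$ there is a constant $C_{\eta,\kappa}$ such that, for every countable class $\Gamma\subset L^2$ of nondecreasing functions,*
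$$\mathbb P\Big(\sup_{\gamma\in\Gamma}|V_n(\gamma-\psi)|>C_{\eta,\kappa}\big(w(\Gamma)+\delta_n\big)\Big)\le\eta.$$

**Proof.** We may assume $\psi\in\Gamma$. Let $\Omega_M$ be the event that $Q_n(I_j)\le MP(I_j)$ for all $j$. By (3),
$$\mathbb P(\Omega_M^c)\le\kappa\sum_je^{-(M-2)\mu_j/\kappa}.$$
Using (6), fix $M\ge2$ so that this is at most $\min(\eta,1)/2$. Let $\Pi$ denote averaging over the cells $I_j$.

*Step functions.* Split a step function on the grid as $\varphi=\varphi'+\varphi''$, where $\varphi''=\varphi\mathbb 1_{\{|\varphi|>1/\kappa\}}$. On $\Omega_M$ we have $|(Q_n-P)\varphi''|\le M\kappa P\varphi^2$. Applying (3) to $\varphi'$ and rescaling gives, for every step function $\varphi$ on the grid,
$$\mathbb E\big[\exp V_n(\varphi);\Omega_M\big]\le\kappa\exp\big(\kappa(1+M)P\varphi^2\big).$$
So, conditionally on $\Omega_M$, the process $V_n$ has subgaussian increments on these functions. Talagrand's theorem and Jensen's inequality yield
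$$\mathbb E\Big[\sup_\gamma|V_n(\Pi(\gamma-\psi))|;\Omega_M\Big]\le C_{M,\kappa}\,w(\Gamma).$$

*Oscillations within cells.* Let $\sigma_0=\sup_\gamma\|\gamma-\psi\|_2$, so that $\sigma_0\le2w(\Gamma)$. Comparing $\gamma$ with its averages over $(s/2,s)$ and $(1-s,1-s/2)$ shows that
$$|\gamma|\le H(s):=H_0(s)+2\sigma_0s^{-1/2}\quad\text{on }[s,1-s].$$
Since $\int_0^\infty(1+x)^{-2/3}x^{-1/2}dx<\infty$, we have $N_n(H)\le\delta_n+Cw(\Gamma)$.

Now $V_n(\gamma-\Pi\gamma)=\sqrt nQ_n(\gamma-\Pi\gamma)$. On $\Omega_M$, the inner cells contribute at most $CMN_n(H)$, by Lemma 2.4. Because $\mathbb EQ_n=P$, the supremum over $\gamma$ of the contribution of the two outer cells has mean at most
$$4\sqrt n\int_0^{t_1}H\le CN_n(H).$$
Adding these bounds and applying Markov's inequality completes the proof. □
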